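# A Universal Threshold for Bipartite Consensus of Weakly Connected Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-weighted network with a positive-negative spanning tree achieves bipartite consensus exactly when it has a nontrivial balancing set. Without such a tree this criterion can fail, and the known replacements restrict the paths of the network or require generic weights. This paper determines when the criterion remains valid for typical weights. The signed graph is arbitrary, and the semidefinite weights are drawn from an arbitrary distribution, which may be supported on a few singular matrices. Let $\delta$ be the least probability, over all directions, that a weight does not annihilate the direction. Let $p_c$ be the bond-percolation connectivity threshold of the graph with its definite edges contracted. Outside an explicit window around $\delta=p_c$, and with high probability, bipartite consensus is achieved if and only if $\delta>p_c$ and a nontrivial balancing set exists. The threshold therefore depends on neither the signs, the ranks, nor the state dimension. The sufficient condition is uniform in the number of agents, and the order of its margin is optimal.

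## I. Introduction

Agents with vector states often exchange only part of their information. Examples include coupled oscillators [1], bearing-based localization [2], and opinion dynamics on several topics [3]. Such systems are modeled by matrix-weighted networks [4], in which a singular weight makes an edge blind to some directions of the state space. When antagonistic edges are present, the basic collective behavior is bipartite consensus, where two groups of agents converge to opposite values [5], [6].

Su et al. [7] characterized bipartite consensus through the null space of the Laplacian. Wang et al. [8] gave a structural counterpart, the nontrivial balancing set (NBS). A unique NBS is always necessary, and it is sufficient when the definite edges contain a spanning tree. For weakly connected networks, which have no such tree, Wang, Shao, Tan and Li [9] grouped the agents into *continents* spanned by definite edges. They proved sufficiency when the continents are joined by node-independent paths whose null spaces satisfy certain independence conditions. Pan et al. [10] recently refined the path approach for unsigned networks by iterating it.

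Path conditions lose their force in richly connected networks, since a path with two generic rank-one weights already constrains nothing. Rigidity theory covers generic weights through packings of spanning trees [11]–[13], but it does not cover weights that repeat or satisfy linear relations. As observed in [9], the supply of suitable weights for the path conditions is soon exhausted when there are many paths. This leads to the following question. *Given a topology and a supply of semidefinite matrices, when is an NBS enough for almost every assignment of these matrices to the edges?*

We answer it with one number for the weights and one for the topology. The first is the *visibility*
$$\delta=\min_{v\ne0}\mathbb P(Wv\neq0)$$
of a random weight $W$. The second is the probability $p_c$ of retaining each edge at which the graph of continents stays connected with probability $1/2$. Slightly above $p_c$, the whole network behaves as a single continent, and the criterion of [8] holds without a spanning tree. Slightly below $p_c$, bipartite consensus fails whether or not an NBS exists. This is Theorem III.9.

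The proof rests on two results of separate interest.

1. On every graph, Gaussian rank-one weights are the *worst* weights of a given visibility. This reduces arbitrary weight distributions to a tree-packing problem (Theorem III.3).
2. On every $k$-edge-connected graph, a random subgraph acquires $r$ edge-disjoint spanning trees within $O(r\ln k/k)$ of its connectivity threshold (Theorem III.7).

The second result extends a phenomenon known for the complete graph [14]. For general graphs, Margulis [15] showed that connectivity has a sharp threshold, and Talagrand [16] bounded its width by $O(k^{-1/2})$. Aldous [17] proved concentration of the time needed to pack many trees. Sampling bounds such as [18] locate these thresholds only up to a factor that can grow with the size of the graph.

Section II formulates the problem. Section III presents the two ingredients and the main theorem. Section IV gives examples, including one showing that the margin is necessary, and Section V concludes. The main theorem is proved in the Appendix.

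## II. Preliminaries and Problem Formulation

### A. Notations

There are $N$ agents with states $x_i\in\mathbb R^d$, stacked into $x\in\mathbb R^{Nd}$. For $\sigma\in\{\pm1\}^N$ and a subspace $S\subseteq\mathbb R^d$, write
$$\sigma\otimes S=\{(\sigma_1v,\dots,\sigma_Nv):v\in S\},\qquad \mathcal B_\sigma=\sigma\otimes\mathbb R^d .$$
The vectors $\pm\sigma$ describe a bipartition of the agents, one side of which may be empty.

### B. Graph Theory

(**Signed graph**) Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,N\}$ with fixed edge signs $s_e=\pm1$. For $e=\{i,j\}$ with $i<j$, put $h_e(x)=x_i-s_ex_j$. The edge is *frustrated* by $\sigma$ if $s_e\sigma_i\sigma_j=-1$. A signed graph is *balanced* if some $\sigma$ frustrates none of its edges. On a connected signed graph, the equations $h_e(x)=0$ for all edges have solution space $\mathcal B_\sigma$ if the graph is balanced by $\sigma$, and $\{0\}$ if it is unbalanced.

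(**Laplacian**) Edge $e$ has weight $A_e=s_eW_e$, where $W_e\succeq0$ is a symmetric $d\times d$ matrix. We allow $W_e=0$, which models a missing link. The Laplacian is defined by $x^TLx=\sum_eh_e(x)^TW_eh_e(x)$, so
$$\mathbf{null}(L)=\{x:\ W_eh_e(x)=0\text{ for all }e\in\mathcal E\}.\tag{1}$$

**Definition II.1 (Nontrivial Balancing Set [8]).** Let $S_\sigma$ be the intersection of $\mathbf{null}(W_e)$ over the edges frustrated by $\sigma$, with $S_\sigma=\mathbb R^d$ if there are none. These edges form an NBS if $S_\sigma\ne\{0\}$. The NBS is *unique* if this happens for exactly one pair $\pm\sigma$.

(**Skeleton**) We split the edges as $\mathcal E=\mathcal E_0\,\dot\cup\,\mathcal E_1\,\dot\cup\,\mathcal E_2$.

- Edges of $\mathcal E_0$ have fixed weights $W_e\succ0$. Following [9], we call the components of $(\mathcal V,\mathcal E_0)$ *continents*. A continent may be a single agent.
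- Edges of $\mathcal E_1$ have random weights.
- Edges of $\mathcal E_2$ have arbitrary weights, which may depend on all the others. They can be used, for instance, to prescribe an NBS.

The *skeleton* $\mathcal H$ is the multigraph with edge set $\mathcal E_1$ obtained by contracting each continent to a node. We assume that it is connected and has at least two nodes, and we denote its edge connectivity by $k$. We speak of the *balanced case* when $(\mathcal V,\mathcal E_0\cup\mathcal E_1)$ is balanced.

(**Percolation**) In $\mathcal H_p$, each edge of $\mathcal H$ is kept, or *open*, independently with probability $p$. Let $X$ be its number of components minus one. We write $\mathbb P_p$ and $\mathbb E_p$ for probability and expectation, and define $p_c\in(0,1)$ by $\mathbb P_{p_c}(X=0)=1/2$.

**Proposition II.2 (Tutte [19], Nash-Williams [20]).** *A multigraph has $r$ edge-disjoint spanning trees if and only if, for every partition of its nodes into $c$ parts, at least $r(c-1)$ edges join different parts.*

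### C. Problem Statement

The agents follow the protocol
$$\dot x_i=-\sum_{e=\{i,j\}\in\mathcal E}W_e(x_i-s_ex_j),\qquad\text{that is,}\qquad \dot x=-Lx .\tag{2}$$
The state converges to the orthogonal projection of $x(0)$ onto $\mathbf{null}(L)$. We use the null-space form of the objective from [7].

**Definition II.3 (Bipartite Consensus).** The network achieves bipartite consensus if $\mathbf{null}(L)=\sigma\otimes S$ for some $\sigma$ and some subspace $S\ne\{0\}$.

In that case, for almost all initial values, $x_i(t)\to\sigma_ix_c$ with $x_c\neq0$.

**Definition II.4 (Visibility).** The visibility of a probability law $\mu$ on positive semidefinite matrices is $\min_{\|v\|=1}\mu\{W:Wv\ne0\}$.

The minimum is attained, because the function being minimized is lower semicontinuous by Fatou's lemma. For the uniform law on a finite library, the visibility is one minus the largest fraction of the library having a common nonzero null vector.

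Our sufficient condition uses Assumption 1, which allows dependent and non-identically distributed weights. The converse uses Assumption 2, which implies Assumption 1.

**Assumption 1.** The edges of $\mathcal E_1$ can be ordered so that, almost surely, the conditional law of each weight given the preceding ones has visibility at least $\delta$.

**Assumption 2.** The weights on $\mathcal E_1$ are independent, with a common law $\mu$ of visibility $\delta$. Some fixed direction $v$ attaining this visibility satisfies $W_ev=0$ for all $e\in\mathcal E_2$.

The last requirement is vacuous when $\mathcal E_2=\emptyset$. The problem is to decide, from $\delta$ and the topology, whether (2) achieves bipartite consensus.

### D. Network Properties

We isolate the one property of a positive-negative spanning tree that the theory needs.

**Definition II.5 (Continental Network).** A network is *continental* if $\mathbf{null}(L)\subseteq\mathcal B_\sigma$ for some $\sigma$.

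By (1), adding edges preserves this property.

**Lemma II.6.** *A network achieves bipartite consensus if and only if it is continental and has an NBS. In a continental network, an NBS is unique if it exists, and all states converge to zero if none exists.*

*Proof.* The vector $h_e(\sigma\otimes v)$ equals $\pm2v$ if $e$ is frustrated by $\sigma$, and $0$ otherwise. Hence $\mathbf{null}(L)\cap\mathcal B_\sigma=\sigma\otimes S_\sigma$ for every $\sigma$. This shows that a network achieving bipartite consensus is continental and has an NBS.

Conversely, suppose $\mathbf{null}(L)\subseteq\mathcal B_\sigma$, so that $\mathbf{null}(L)=\sigma\otimes S_\sigma$. If $0\neq v\in S_{\sigma'}$, then $\sigma'\otimes v\in\mathcal B_\sigma$, which forces $\sigma'=\pm\sigma$. Thus the existence of an NBS, its uniqueness, and bipartite consensus are each equivalent to $S_\sigma\ne\{0\}$. If $S_\sigma=\{0\}$, then $\mathbf{null}(L)=\{0\}$. ∎

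## III. Main Results

We first remove the weight distribution from the problem, and then remove the state dimension.

### A. The Least Favorable Weights

The *reference weights* of parameter $\delta$ are
$$Z_e=\omega_e\,\xi_e\xi_e^T,\qquad e\in\mathcal E_1,$$
where $\omega_e$ is Bernoulli($\delta$), $\xi_e$ is a standard Gaussian vector in $\mathbb R^d$, and all these variables are independent. Their visibility is $\delta$.

The next proof replaces one edge at a time, as in Lindeberg's method and the percolation comparisons of [21], [22]. The key point is that a generic rank-one edge can be decisive only when a single direction remains free across it.

**Lemma III.1.** *Let $\mathcal E_2=\emptyset$ and let Assumption 1 hold. The network is at least as likely to be continental as it is with the reference weights.*

*Proof.* Order $\mathcal E_1$ as $e_1,\dots,e_m$ according to Assumption 1, and take the $Z_e$ independent of the $W_e$. Hybrid $j$ uses $W$ on $e_1,\dots,e_j$ and $Z$ on the remaining edges of $\mathcal E_1$. It suffices to show that hybrid $j$ is at least as likely to be continental as hybrid $j-1$.

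These hybrids differ only at $e=e_j$. Condition on their common weights. The conditional law of $W_e$ has visibility at least $\delta$. Let $K$ be the solution space of the equations (1) for all edges other than $e$. If $K$ lies in some $\mathcal B_\sigma$, both hybrids are continental, so assume that it lies in none. Put
$$Y=h_e(K),\qquad K_\xi=\{x\in K:\xi^Th_e(x)=0\}.$$
Hybrid $j-1$ is continental exactly when $\omega_e=1$ and $K_{\xi_e}$ lies in some $\mathcal B_\sigma$.

*Case 1: $Y=\{0\}$.* Then $K_\xi=K$, and hybrid $j-1$ is not continental.

*Case 2: $\dim Y\ge2$.* Fix $\sigma$. If $\xi$ and $\xi'$ define linearly independent functionals on $Y$, then $K_\xi$ and $K_{\xi'}$ are distinct hyperplanes of $K$. They span $K$, so they cannot both lie in $\mathcal B_\sigma$. Hence the vectors $\xi$ with $K_\xi\subseteq\mathcal B_\sigma$ all restrict to multiples of one functional on $Y$, and they form a null set. There are finitely many $\sigma$, so hybrid $j-1$ is continental with conditional probability zero.

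*Case 3: $Y=\mathbf{span}\{u\}$ with $u\neq0$.* Almost surely $K_{\xi_e}$ equals $K'=\{x\in K:h_e(x)=0\}$. If $K'$ lies in no $\mathcal B_\sigma$, hybrid $j-1$ again has conditional probability zero of being continental. Otherwise this probability is $\delta$. The null space of hybrid $j$ equals $K'$ whenever $W_eu\ne0$, and that event has conditional probability at least $\delta$. ∎

The reference weights can be analyzed combinatorially. The balanced case of the next lemma is the theorem of Tay and Whiteley [11], [12], and rank formulas for gain graphs appear in [13]. We include a short proof for all signs, along the lines of [23].

**Lemma III.2.** *Let $r=d$ in the balanced case and $r=2d-1$ otherwise. Suppose that $\Omega\subseteq\mathcal E_1$ contains $r$ edge-disjoint spanning trees of $\mathcal H$. Then the network on $\mathcal E_0\cup\Omega$, with weights $\xi_e\xi_e^T$ on $\Omega$, is almost surely continental.*

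*Proof.* For $d=1$ all weights are almost surely definite and the network is connected, so assume $d\ge2$. Let $K(\emptyset)$ be the space on which $h_e=0$ for all $e\in\mathcal E_0$. Regard $f_e=\xi_e^Th_e$ as a functional on $K(\emptyset)$, and for $F\subseteq\Omega$ let $K(F)$ be the common kernel of the $f_e$ with $e\in F$.

A Gaussian vector is almost surely not orthogonal to a given nonzero subspace. So, almost surely, for all $F\subseteq\Omega$ and all $e\in\Omega\setminus F$,
$$f_e=0\text{ on }K(F)\quad\Longrightarrow\quad h_e=0\text{ on }K(F).\tag{3}$$

Now let $F$ consist of the edges $e\in\Omega$ for which $f_e$ lies in the span of the other functionals. Each $e\in F$ belongs to a minimal linear dependency, and all members of that dependency lie in $F$. Thus $f_e$ vanishes on $K(F\setminus\{e\})$, and by (3) so does $h_e$. Therefore
$$K(F)=\{x:h_e(x)=0\text{ for all }e\in\mathcal E_0\cup F\}.$$

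Let $(\mathcal V,\mathcal E_0\cup F)$ have $c$ components, of which $b$ are balanced. Then $\dim K(F)=db$. By the definition of $F$, the functionals of $\Omega\setminus F$ are linearly independent on $K(F)$. Every edge of $\Omega$ between different components lies in $\Omega\setminus F$. Hence, by Proposition II.2,
$$\dim K(\Omega)=db-|\Omega\setminus F|,\qquad|\Omega\setminus F|\ge r(c-1).\tag{4}$$

In the balanced case, (4) gives $\dim K(\Omega)\le d$. Since $K(\Omega)$ contains $\mathcal B_\sigma$ for the balancing $\sigma$, the two spaces are equal.

Now let $r=2d-1$. If $K(\Omega)=\{0\}$ or $c=1$, the network is continental. Otherwise (4) gives
$$(2d-1)(c-1)\le|\Omega\setminus F|\le db-1\le dc-1 .$$
This forces $c=b=2$, and exactly $2d-1$ edges of $\Omega$ join the two components. The states in $K(F)$ have the form $x_i=\sigma_iy$ on one component and $x_i=\sigma_iz$ on the other, for fixed signs $\sigma_i$ and free $y,z\in\mathbb R^d$. On each joining edge, $h_e$ equals $\pm(y-z)$ or $\pm(y+z)$. At least $d$ joining edges are of the same type, and their functionals are independent. So either $y=z$ throughout $K(\Omega)$, or $y=-z$ throughout $K(\Omega)$. In both cases the network is continental. ∎

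**Theorem III.3.** *Under Assumption 1, with $r$ as in Lemma III.2,*
$$\mathbb P(\text{the network is continental})\ \ge\ \mathbb P(\mathcal H_\delta\text{ has }r\text{ edge-disjoint spanning trees}).$$
*In the balanced case with $\mathcal E_2=\emptyset$, the reference weights give equality on every graph.*

*Proof.* Discard $\mathcal E_2$, apply Lemma III.1, and then apply Lemma III.2 with $\Omega=\{e:\omega_e=1\}$. Restoring $\mathcal E_2$ preserves the continental property.

For the equality, let $\sigma$ balance the graph, and suppose that $\Omega$ does not contain $d$ edge-disjoint spanning trees. Some partition of the continents into $c$ parts is then crossed by fewer than $d(c-1)$ edges of $\Omega$. The states for which $\sigma_ix_i$ is constant on each part form a space of dimension $dc$. Each crossing edge imposes at most one equation on this space, and the other edges impose none. Hence $\dim\mathbf{null}(L)>d$, and the network is not continental. ∎

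### B. Tree Packing near the Connectivity Threshold

This subsection concerns only the $k$-edge-connected multigraph $\mathcal H$. For $\delta\in[0,1)$ define
$$\gamma=\frac k2\ln\frac{1-p_c}{1-\delta},\qquad \kappa=3+\frac{k\delta}{1-\delta}.\tag{5}$$
The *margin* $\gamma$ has the sign of $\delta-p_c$.

We raise the retention probability in three steps. The first yields an exponential moment of $X$, the second enlarges the base of that moment, and the third converts it into a tree packing. The first lemma is a product inequality in the spirit of Maurey [24].

**Lemma III.4.** *Let $0<p<p'<1$ and $\lambda=\frac{p'(1-p)}{p(1-p')}$. Then*
$$\mathbb E_{p'}[\lambda^X]\;\mathbb E_p[\lambda^{-X}]\le1 .$$

*Proof.* We show that $\mathbb E_{p'}[f]\,\mathbb E_p[1/f]\le1$ for every positive function $f$ of the edge states such that closing any one edge multiplies $f$ by a factor in $[1,\lambda]$. The function $\lambda^X$ has this property.

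For one edge, normalize the two values of $f$ to $1$ and $z\in[1,\lambda]$. Then
$$\big(p'+(1-p')z\big)\Big(p+\frac{1-p}{z}\Big)-1=(z-1)\Big(p(1-p')-\frac{p'(1-p)}z\Big)\le0 .$$

In general, let $g$ be the $p'$-average of $f$ over the last edge. It satisfies the same hypothesis on the other edges. By the one-edge case, the $p$-average of $1/f$ over the last edge is at most $1/g$. So
$$\mathbb E_{p'}[f]\,\mathbb E_p[1/f]\le\mathbb E_{p'}[g]\,\mathbb E_p[1/g]\le1$$
by induction. ∎

The second lemma uses the contraction argument of network reliability [25], [18].

**Lemma III.5.** *Let $0\le p\le p'<1$ and $\rho=\big(\frac{1-p'}{1-p}\big)^{k/2}$. For every $q\ge0$,*
$$\mathbb E_{p'}[(1+q)^X]\le\mathbb E_p[(1+q\rho)^X],\qquad\text{and}\qquad\mathbb E_{p'}[X]\le\rho\,\mathbb E_p[X].$$

*Proof.* Open the edges at independent exponential times of mean one. At time $t$ the open graph is $\mathcal H_{1-e^{-t}}$. Let $t_0\le t_1$ be the times corresponding to $p$ and $p'$.

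The process $X_t$ decreases by one at rate $\nu_t$, the number of edges joining different components. When $X_t\geq1$, at least $k$ edges leave each component. Thus $\nu_t\ge kX_t/2$ at all times.

Put $z(t)=1+qe^{-k(t_1-t)/2}$, so that $\dot z=\frac k2(z-1)$. Then
$$\frac d{dt}\mathbb E\big[z^{X_t}\big]=\mathbb E\Big[z^{X_t-1}(z-1)\Big(\frac k2X_t-\nu_t\Big)\Big]\le0 .$$
Comparing $t_0$ with $t_1$ gives the first inequality. The second follows by differentiating it at $q=0$. ∎

**Lemma III.6.** *Let $0<\varepsilon\le1$ and $q=\varepsilon^{-r}$. Then*
$$\mathbb P(\mathcal H_\delta\text{ does not have }r\text{ edge-disjoint spanning trees})\le\mathbb E_{(1-\varepsilon)\delta}[(1+q)^X]-1 .$$

*Proof.* Obtain $\mathcal H_{(1-\varepsilon)\delta}$ by deleting each edge of $\mathcal H_\delta$ independently with probability $\varepsilon$. Condition on an outcome of $\mathcal H_\delta$ that lacks the trees. By Proposition II.2, it has a partition into $j+1\ge2$ parts with fewer than $rj$ crossing edges.

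With probability at least $\varepsilon^{rj}=q^{-j}$, all these edges are deleted. In that case $X\ge j$, so $(1+q)^X-1\ge q^j$. The nonnegative variable $(1+q)^X-1$ therefore has conditional expectation at least one. ∎

**Theorem III.7.** *Let $r\ge1$ and $\delta\in[0,1)$.*

*(a) The probability that $\mathcal H_\delta$ does not have $r$ edge-disjoint spanning trees is at most $\kappa^{2r+2}e^{-\gamma}$. If $\gamma\ge r+1$, it is at most*
$$\Psi=\frac{kp_c}2\Big(\frac{k\delta}{2r(1-\delta)}\Big)^{r}e^{\,r+1-\gamma}.\tag{6}$$

*(b) If $\gamma\le-1$ and $y=e^{-\gamma-1}/4$, then $\mathbb P_\delta(X\le y)\le e^{-y/\kappa}$.*

*Proof.* (a) If $\gamma<r+1$, the first bound exceeds one. If $\gamma\ge r+1$, then $\delta>p_c$ and $\Psi\le\kappa^{2r+2}e^{-\gamma}$. So it suffices to prove (6), and we may assume $\Psi\le1$. Define $p'$ and $p''$ by
$$1-p'=\frac{1-p_c}{1+2/k},\qquad1-p''=(1-\delta)\Big(1+\frac{2r}k\Big).$$
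Then
$$\rho:=\Big(\frac{1-p''}{1-p'}\Big)^{k/2}\le e^{r+1-\gamma}\le1,$$
so $p_c<p'\le p''<\delta$.

The parameter of Lemma III.4 for the pair $(p_c,p')$ is $\lambda=1+2/(kp_c)$. Since $\mathbb E_{p_c}[\lambda^{-X}]\ge\mathbb P_{p_c}(X=0)=1/2$, that lemma gives $\mathbb E_{p'}[\lambda^X]\le2$.

Next, $p''=(1-\varepsilon)\delta$ with $\varepsilon=2r(1-\delta)/(k\delta)$. With $q=\varepsilon^{-r}$, we have $q\rho/(\lambda-1)\le\Psi\le1$. By Lemmas III.6 and III.5 and the convexity of $a\mapsto(1+a)^X-1$, the probability in question is at most
$$\mathbb E_{p''}[(1+q)^X]-1\ \le\ \mathbb E_{p'}[(1+q\rho)^X]-1\ \le\ \frac{q\rho}{\lambda-1}\big(\mathbb E_{p'}[\lambda^X]-1\big)\ \le\ \Psi .$$

(b) Define $p'$ by $1-p'=(1-\delta)/(1+2/k)$. Then
$$\Big(\frac{1-p_c}{1-p'}\Big)^{k/2}\le e^{\gamma+1}\le1,$$
so $p'\le p_c$. Lemma III.5 gives $\frac12\le\mathbb E_{p_c}[X]\le e^{\gamma+1}\mathbb E_{p'}[X]$, and hence $\mathbb E_{p'}[X]\ge2y$.

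If $\delta=0$, then $X$ takes its largest possible value, which exceeds $y$, and we are done. Otherwise apply Lemma III.4 to the pair $(\delta,p')$, for which $\lambda=1+2/(k\delta)$. By the inequalities of Markov and Jensen,
$$\mathbb P_\delta(X\le y)\le\lambda^y\,\mathbb E_\delta[\lambda^{-X}]\le\frac{\lambda^y}{\mathbb E_{p'}[\lambda^X]}\le\lambda^{-y}.$$
Finally, $\ln\lambda\ge1/(1+k\delta/2)\ge1/\kappa$. ∎

**Remark III.8.** We always have $|\gamma|\ge k|\delta-p_c|/2$. Also $\kappa\le3+k^2$ when $\delta\le1-1/k$, and a larger $\delta$ can first be lowered to $1-1/k$. Hence, for $k\geq2$ and a fixed error probability, the passage from being disconnected to having $r$ disjoint spanning trees takes place in an interval of length $O(r\ln k/k)$. For $r=1$, this improves the width $O(k^{-1/2})$ of [16].

### C. The Threshold for Bipartite Consensus

We can now state the main theorem, whose proof is in the Appendix.

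**Theorem III.9.** *Consider protocol (2) on any signed graph with skeleton $\mathcal H$. Let $\delta\in[0,1)$, and let $\gamma$ and $\kappa$ be given by (5).*

*(a) Under Assumption 1, the following holds with probability at least*
$$1-\kappa^{4d}e^{-\gamma}.$$
*The network achieves bipartite consensus if and only if it has an NBS. That NBS is then unique, and $\mathbf{null}(L)=\sigma\otimes S_\sigma$. If there is no NBS, all states converge to zero.*

*(b) Under Assumption 2, the network achieves bipartite consensus with probability at most*
$$2N^{d-1}\exp\Big(-\frac{e^{-\gamma}}{11\kappa}\Big).$$
*Here $N$ may be replaced by $1$ in the balanced case, and by $M+1$ if $\mu$ is supported on $M$ matrices.*

Part (a) places no restriction on how paths overlap or on how their null spaces are related. It needs no definite edge, and its bound does not involve $N$. Weights of visibility one are covered by taking any $\delta<1$.

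The two parts meet at $p_c$, as follows.

**Corollary III.10.** *Fix $d$ and $\epsilon\in(0,1)$. Consider a sequence of networks with $k\to\infty$ and $kt_c\to\infty$, where $t_c=-\ln(1-p_c)$.*

*(a) Suppose that Assumption 1 holds and $1-\delta\le(1-p_c)^{1+\epsilon}$. Then, with probability tending to one, bipartite consensus is equivalent to the existence of an NBS.*

*(b) Suppose that Assumption 2 holds and $1-\delta\ge(1-p_c)^{1-\epsilon}$. Suppose also that we are in the balanced case, or that the weights come from a fixed finite library, or that $kt_c/\ln\ln N\to\infty$. Then the probability of bipartite consensus tends to zero.*

*Proof.* Put $t=-\ln(1-\delta)$. In (a), lower $\delta$ so that $t=(1+\epsilon)t_c$. In both parts,
$$\kappa=3+k(e^t-1)\le(3+kt)e^t,$$
so $\ln\kappa=o(kt_c)$. Meanwhile $\gamma=\epsilon kt_c/2$ in (a), and $\gamma\le-\epsilon kt_c/2$ in (b). Now apply Theorem III.9. ∎

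The hypothesis $kt_c\to\infty$ is needed even for scalar weights. Without it, along a subsequence, a minimum cut is entirely missing with probability bounded away from zero on both sides of $p_c$.

## IV. Examples

**Example IV.1 (A small library).** Let $d\ge2$, and let the library consist of $M\ge d$ matrices $a_ja_j^T$, where any $d$ of the vectors $a_j$ are linearly independent. Assign these matrices independently and uniformly to the edges of a hypercube with arbitrary signs. No edge is definite, and each weight is repeated many times.

The visibility is $1-(d-1)/M$. As the dimension of the hypercube grows, $p_c\to1/2$ [26]. Corollary III.10 therefore gives the following.

- If $M\ge2d-1$, then for almost every assignment, bipartite consensus is equivalent to the existence of an NBS.
- If $M\le2d-3$, then almost no assignment achieves bipartite consensus.

In the first case, suppose that the hypercube is balanced by $\sigma$. One may add any number of edges frustrated by $\sigma$, provided that their weights share a nonzero null vector. The agents still reach bipartite consensus, with limits in the common null space of the added weights.

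**Example IV.2 (The margin is necessary).** Let $d\ge2$ and let all signs be positive. Arrange $n=2^\ell$ continents in a ring, each being a definite path on $\ell$ agents. Join consecutive continents by a *bundle* of $\ell$ matching edges with reference weights. Then $k=2\ell$. The numbers $B_1,\dots,B_n$ of nonzero weights in the bundles are independent Binomial$(\ell,\delta)$ variables.

The graph $\mathcal H_p$ is connected exactly when at most one bundle is empty. The expected number of empty bundles is $(2(1-p))^\ell$, so $(2(1-p_c))^\ell$ tends to a positive constant as $\ell\to\infty$. Fix $a>0$ and choose $\delta$ with $(2(1-\delta))^\ell=\ell^{-a}$. Then $\kappa=\Theta(\ell)$ and $\gamma=a\ln\kappa+O(1)$. For each fixed $j$,
$$n\,\mathbb P(B_1=j)=\Theta(\ell^{\,j-a}).$$

Suppose $a<d-1$. With probability tending to one, some $d+1$ bundles each have at most $d-1$ nonzero weights. They cut the ring into $d+1$ arcs joined by at most $d^2-1$ nonzero weights. By the dimension count in the proof of Theorem III.3, bipartite consensus fails.

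Suppose $a>(d-1)/2$. The expected number of pairs of bundles with $B_i+B_j<d$ is $O(\ell^{\,d-1-2a})\to0$. Every nontrivial bipartition cuts a definite edge or two whole bundles. So, with probability tending to one, the empty set is the unique NBS.

Thus, for $(d-1)/2<a<d-1$, the network typically has a unique NBS and still fails to achieve bipartite consensus. A margin of order $d\ln\kappa$ is therefore unavoidable in Theorem III.9(a). The bound (6) guarantees bipartite consensus for $a>d+1$, so its coefficient is within two of the best possible.

**Example IV.3 (No version holds for all weights).** Take the positive complete graph on $N\ge3$ agents with $d=2$. Choose points $z_i\in\mathbb R^2$ such that distinct pairs have non-parallel differences. Let $W_{ij}$ be the orthogonal projector with null space $\mathbf{span}\{z_i-z_j\}$, as in [2].

Any two weights have different null lines, so the empty set is the unique NBS. However, $\mathbf{null}(L)$ contains $(z_1,\dots,z_N)$ as well as all constant states. Hence no amount of connectivity makes a unique NBS sufficient for *every* choice of weights.

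**Remark IV.4.** The path tests of [4], [8], [9] use $\mathbf{null}(\mathcal P)$, the sum of the null spaces along a path $\mathcal P$. For the reference weights with $d\ge2$ and $\mathcal E_0=\mathcal E_2=\emptyset$, every path with at least two edges almost surely has $\mathbf{null}(\mathcal P)=\mathbb R^d$. Intersecting path null spaces then merges no two agents, and the iteration of [10] leaves every edge's null space unchanged. Theorem III.9 applies to these weights, and equally to the non-generic weights of Example IV.1, which are outside the scope of [11]–[13].

## V. Concluding Remarks

For typical weights, the positive-negative spanning tree in the theory of bipartite consensus can be replaced by the scalar condition $\delta>p_c$ with a suitable margin. Above the threshold, the NBS decides the outcome. Below it, bipartite consensus fails. The weight distribution enters only through its least visible direction, and the state dimension affects only the width of the transition.

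The results concern limiting states and give no convergence rate. We also do not know whether the factor $N^{d-1}$ in Theorem III.9(b) is needed for unbalanced graphs with infinitely many possible weights. It widens the lower margin by a term of order $\ln(d\ln N)$.

## Appendix

Below the threshold, the least visible direction splits the network into many pieces. To handle arbitrary signs, we need to know that these pieces are unlikely to be all unbalanced in a network that has an NBS. The following switching argument is similar in spirit to those used for cluster popping [27].

**Lemma A.1.** *Open the edges of a signed graph independently, with arbitrary probabilities. Let $U$ be the number of unbalanced components of the open graph. Then*
$$\mathbb P(U=0)\,\mathbb E[2^U]\le1 .$$

*Proof.* Consider triples $(\omega,\omega',T)$ in which $\omega$ is a configuration with $U(\omega)=0$, $\omega'$ is any configuration, and $T$ is the node set of a possibly empty union of unbalanced components of $\omega'$. The sum of $\mathbb P(\omega)\mathbb P(\omega')$ over these triples is $\mathbb P(U=0)\,\mathbb E[2^U]$.

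Exchange the states of $\omega$ and $\omega'$ on all edges with an endpoint in $T$. This produces a pair $(\alpha,\alpha')$ with the same product of probabilities, where $\alpha$ agrees with $\omega'$ on the exchanged edges.

In $\alpha$, no open edge leaves $T$, and every component inside $T$ is unbalanced. Outside $T$, the graph $\alpha$ is a subgraph of $\omega$, so it is balanced. Hence $T$ is the union of all unbalanced components of $\alpha$. We can therefore recover the triple from $(\alpha,\alpha')$. The map is injective, so the sum is at most one. ∎

*Proof of Theorem III.9.* (a) Let $r\le2d-1$ be as in Lemma III.2. By Theorems III.3 and III.7(a), the network fails to be continental with probability at most
$$\kappa^{2r+2}e^{-\gamma}\le\kappa^{4d}e^{-\gamma}.$$
The conclusions follow from Lemma II.6 and its proof.

(b) If $\gamma>-1$, each version of the bound exceeds $2e^{-e/33}>1$. So assume $\gamma\le-1$, and put $y=e^{-\gamma-1}/4$. Since $4e<11$, it suffices to prove the bound $2N^{d-1}e^{-y/\kappa}$ and its two variants.

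For $u\ne0$, let $\mathcal G_u$ be the signed graph on $\mathcal V$ formed by the edges $e\in\mathcal E_0\cup\mathcal E_1$ with $W_eu\ne0$. Let $v$ be the direction in Assumption 2. The graph $\mathcal G_v$ contains $\mathcal E_0$, and it contains each edge of $\mathcal E_1$ independently with probability $\delta$. It has $X+1$ components, where $X$ is distributed as in $\mathcal H_\delta$. By Theorem III.7(b),
$$\mathbb P(X\le y)\le e^{-y/\kappa}.\tag{7}$$
Let $U$ be the number of unbalanced components of $\mathcal G_v$. Let $\pi$ be the probability that bipartite consensus is achieved and $X>y$.

*Step 1: Balanced components prevent bipartite consensus.* Suppose that $\mathcal G_v$ is disconnected and has a component $C$ balanced by signs $\sigma_i$. Set $x_i=\sigma_iv$ on $C$ and $x_i=0$ elsewhere. On the edges of $\mathcal G_v$ we have $h_e(x)=0$. On all other edges, including those of $\mathcal E_2$, the vector $h_e(x)$ is a multiple of $v$ and $W_ev=0$. Thus $x\in\mathbf{null}(L)$. This state has both zero and nonzero blocks, so the network is not continental.

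Consequently, bipartite consensus together with $X>y$ implies $U=X+1>y$. In the balanced case $U=0$, so $\pi=0$ and (7) completes the proof. In general,
$$\pi\le\mathbb P(U>y)\le2^{-y}\,\mathbb E[2^U].\tag{8}$$

*Step 2: The probability of an NBS.* For each $I\subseteq\mathcal E_1$ with $|I|\le d-1$, choose a nonzero vector $u_I$ as a measurable function of $(W_e)_{e\in I}$. Take it in $\bigcap_{e\in I}\mathbf{null}(W_e)$ whenever that space is nonzero.

Suppose that an NBS exists, and take $0\neq u\in S_\sigma$. Every edge frustrated by $\sigma$ annihilates $u$, so $\mathcal G_u$ is balanced. Let $F=\{e\in\mathcal E_1:W_eu=0\}$. The space $\bigcap_{e\in F}\mathbf{null}(W_e)$ is nonzero, so it is already the intersection over some $I\subseteq F$ with $|I|\le d-1$. For this $I$ we have $\mathcal G_{u_I}\subseteq\mathcal G_u$, so $\mathcal G_{u_I}$ is balanced.

Now fix $I$ and condition on its weights. The edges of $\mathcal E_1\setminus I$ belong to $\mathcal G_{u_I}$ independently, each with probability at least $\delta$. Balance is preserved by deleting edges, so
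$$\mathbb P(\mathcal G_{u_I}\text{ is balanced})\le\mathbb P(\mathcal G_v-I\text{ is balanced}).$$
The graph $\mathcal G_v-I$ has at least $U-|I|$ unbalanced components. Lemma A.1, applied to it, bounds the right-hand side by $2^{d-1}/\mathbb E[2^U]$.

There are at most $(|\mathcal E_1|+1)^{d-1}$ sets $I$, and $2(|\mathcal E_1|+1)\le N^2$. Since bipartite consensus requires an NBS,
$$\pi\le\mathbb P(\text{an NBS exists})\le\frac{N^{2(d-1)}}{\mathbb E[2^U]}.\tag{9}$$

If $\mu$ is supported on $M$ matrices, use a deterministic list in place of the $u_I$. Take one nonzero vector from each nonzero intersection of at most $d-1$ of their null spaces, including the empty intersection. The list has at most $(M+1)^{d-1}$ members. As above, an NBS forces $\mathcal G_u$ to be balanced for some $u$ in the list. Each such event has probability at most $\mathbb P(U=0)\le1/\mathbb E[2^U]$. So (9) also holds with $M+1$ in place of $N$.

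*Step 3: Conclusion.* Multiplying (8) and (9) and taking the square root gives
$$\pi\le N^{d-1}2^{-y/2}\le N^{d-1}e^{-y/\kappa},$$
because $\frac12\ln2>\frac13\ge\frac1\kappa$. Adding (7) proves the bound. The same computation applies with $M+1$ in place of $N$. ∎
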